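# Depth-Width-Accuracy Trade-offs for Iterated Expanding Maps, Tight up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatziafratis, Nagarajan and Panageas proved that a ReLU network of depth $l$ needs width $\Omega(\rho^{t/l})$ to approximate the iterate $f^t$ of an interval map to a small constant $L^1$ error, provided that the growth rate $\rho$ of the oscillations equals the Lipschitz constant of $f$. For mixing piecewise expanding maps we remove this condition and determine the least width up to a constant factor. If $f$ is piecewise affine, our bounds match at every depth and at every accuracy, from exact representation up to any fixed error below the trivial one. At fixed error the answer is typically $\big(t^{-1/2}e^{ht+z\sigma\sqrt t}\big)^{1/l}$, where $h$ is a metric entropy and $z$ is a Gaussian quantile determined by the error. At exponentially small error it is given by the pressure function of $f$. The lower bounds extend to sigmoid, tanh and GELU units, with a loss that is polynomial in $t$, $l$ and the logarithms of the width and weights.

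## 1 Introduction

Composition is the simplest known source of functions that are cheap for deep networks and expensive for shallow ones. Telgarsky (2015, 2016) showed that the $t$-th iterate of the tent map requires width of order $2^{t/l}$ at depth $l$. Chatziafratis, Nagarajan, Panageas and Wang (2020) derived exponential bounds from periodic orbits, under classification error. Chatziafratis, Nagarajan and Panageas (2020), cited below as CNP, passed to $L^1$ error. Their main theorem concerns an $L$-Lipschitz map whose iterates cross a fixed interval $\Theta(\rho^t)$ times. It says that if $L=\rho$, then networks of width $u$ and depth $l$ with $(2u)^l\le\rho^t/8$ stay a constant distance from $f^t$.

Bu, Zhang and Luo (2020) later gave bounds in terms of topological entropy, for an $L^\infty$ tolerance that depends on $t$, and raised the $L^1$ case as a question. Sanford and Chatziafratis (2022) obtained larger values of $\rho$ from the order pattern of a cycle, but their $L^1$ theorem still assumes $L=\rho$. Malach et al. (2021) ruled out weak approximation of Telgarsky's function. The recent depth hierarchy of Safran (2026) concerns specially built targets in many variables. These works leave the following question open.

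> *When the slope of $f$ varies, how wide must a network of depth $l$ be to approximate $f^t$ to a prescribed $L^1$ error?*

We answer it for expanding maps, and go beyond the theorem of CNP in three ways.

- No relation between $L$ and $\rho$ is assumed.
- The error is a free parameter, which may tend to zero with $t$.
- The lower bound is attained up to a constant factor. For piecewise affine maps this factor is independent of $t$, the depth and the error.

### 1.1 Background on expanding maps

**Definition 1.1.** A continuous map $f:[0,1]\to[0,1]$ is *admissible* if:

1. finitely many break points cut $[0,1]$ into closed intervals on each of which $f$ is $C^\infty$;
2. $|(f^n)'|\ge c\lambda^n$ for all $n$, wherever defined, with constants $c>0$ and $\lambda>1$;
3. every nondegenerate interval is mapped onto $[0,1]$ by some iterate.

Such a map has a unique invariant probability measure $\mu$ with a density. Its *pressure* is
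$$P(\beta)=\lim_{n\to\infty}\frac1n\log\int_0^1|(f^n)'|^{1-\beta}\,dx,\qquad 0\le\beta\le1.$$
We put
$$\chi_\beta=-P'(\beta),\quad h_\beta=P(\beta)+\beta\chi_\beta,\quad a_\beta=\chi_\beta-h_\beta,\quad \sigma^2=P''(1),\quad \rho=e^{P(0)}.$$
Here $\rho$ is the growth rate of the oscillations, and $h_1=\chi_1=\int\log|f'|\,d\mu$ is the entropy of $\mu$. If $\sigma>0$, then as $\beta$ goes from $1$ to $0$, $h_\beta$ increases from $h_1$ to $\log\rho$ and $a_\beta$ increases from $0$ to $a_0$.

### 1.2 Width, error and branches

Let $W_l(t,\varepsilon)$ be the least $u\geq1$ such that some ReLU network $g$, with $l$ hidden layers of at most $u$ units and an affine output, satisfies $\|f^t-g\|_1\le\varepsilon$. Weights are unrestricted.

Let $b_*$ be the median of $\mu$ and let $D=\int|y-b_*|\,d\mu(y)$. The error of the constant $b_*$ tends to $D$, so the range of interest is $\varepsilon<D$.

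A *branch of order $n$* is a nonempty open interval of the form
$$I_0\cap f^{-1}I_1\cap\dots\cap f^{-(n-1)}I_{n-1},$$
where each $I_j$ is an open interval between consecutive break points. Let $N_t(\delta)$ be the least number of branches of order $t$ whose total length is at least $1-\delta$.

### 1.3 Our contributions

**Theorem 1.2 (Optimal width).** *Let $f$ be admissible and $0<\varepsilon_0<D$. There are $c,C,t_0>0$, depending only on $f$ and $\varepsilon_0$, such that the following hold for $t\ge t_0$, $l\ge1$ and $0\le\varepsilon\le\varepsilon_0$.*

*(a) $W_l(t,\varepsilon)\ge c\,N_t(\varepsilon/D)^{1/l}$.*

*(b) If $f$ is piecewise affine, then $W_l(t,\varepsilon)\le C\,N_t(\varepsilon/D)^{1/l}$.*

*(c) If $f$ is any admissible map with $\sigma>0$, then for each $l$ there is $\gamma_l>0$ such that the bound in (b) holds for $\varepsilon\ge e^{-\gamma_lt}$. Here $C$ and $t_0$ may also depend on $l$.*

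The next theorem makes these bounds explicit. We write $\asymp$ for equality up to constant factors and $\Phi$ for the standard normal distribution function.

**Theorem 1.3 (The three regimes).** *If $\sigma=0$, then $N_t(\varepsilon/D)\asymp\rho^t$ for $0\le\varepsilon\le\varepsilon_0$. If $\sigma>0$, then for large $t$,*
$$
N_t(\varepsilon/D)\asymp
\begin{cases}
t^{-1/2}\,e^{h_1t+z\sigma\sqrt t}, & \varepsilon=D(1-\Phi(z)),\ z\in\mathbb R\text{ fixed},\\[2pt]
t^{-1/(2-2\beta)}\,e^{h_\beta t}, & \varepsilon=e^{-a_\beta t},\ \beta\in(0,1)\text{ fixed},\\[2pt]
\rho^t, & 0\le\varepsilon\le e^{-a_0t}.
\end{cases}
$$

In particular, suppose that $\sigma>0$, that $l$ is fixed, and that $l\log u=h_1t+z\sigma\sqrt t+o(\sqrt t)$. Then the best error at width $u$ converges to $D(1-\Phi(z))$.

Among admissible maps, the hypothesis of CNP is a special case of $\sigma=0$. Indeed, $\Omega(L^t)$ crossings give $P(0)=\log L$. Since $P(1)=0$ and $\chi_\beta\le\log L$, the pressure is then affine and $|f'|\equiv L$. The theorem of CNP also allows Lipschitz maps that are not admissible. Their explicit family $\rho_p|x|-1$, however, is admissible after restriction to its image and rescaling.

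For a tent map with two full branches, $N_t(\delta)$ is the size of an optimal block code for a biased coin. In that case Theorem 1.3 is classical; see Strassen (1962), Csiszár and Longo (1971), and Kontoyiannis and Verdú (2014). Our main contribution is Theorem 1.2.

Several tools are borrowed. The lower bound starts from Telgarsky's count of pieces. The probabilistic estimates use the spectral method (Rousseau-Egele, 1983; Hennion and Hervé, 2001) and exponential tilting (Bahadur and Rao, 1960). Our networks parse an orbit into blocks of variable length, as in the codes of Tunstall (1967). They reuse the units of one layer for different tasks selected by the previous layer, an idea also present in Daubechies et al. (2022). We let the task depend on the elapsed time modulo a number of order up to $\sqrt{t/l}$. This is what attains the power of $t$ in the optimal width.

## 2 Preliminaries

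We ignore finite sets of points. Constants $c,C>0$ may change between occurrences. They are uniform in $\beta\in[0,1]$, and they depend on $l$ only where we say so.

A ReLU network of depth $l$ and width $u$ has at most $(u+1)^l\le(2u)^l$ affine pieces, because each layer cuts each existing piece at no more than $u$ points.

Let $\mathcal P_n$ be the set of branches of order $n$, with $\mathcal P_0=\{(0,1)\}$, and let $L=\sup|f'|$. Define
$$S_n=\log|(f^n)'|,\qquad G_n=\beta S_n+nP(\beta).$$
We call $G_n$ the *cost*. Both quantities are additive along orbits. Note that $(1-\beta)\log\lambda\le P(\beta)\le(1-\beta)\log L$. By expansion and the usual distortion estimate, there is a constant $\Delta$ such that
$$n\log\lambda-\Delta\le S_n,\,G_n\le n\log L, \tag{1}$$
and such that $S_n$ and $G_n$ vary by at most $\Delta$ on each $U\in\mathcal P_n$. The inverse $\psi$ of $f^n|_U$ satisfies $|\psi''|\le C|\psi'|$. With $\delta_U=\sup_Ue^{-S_n}$, we have
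$$c\,|f^n(U)|\,\delta_U\le|U|\le\delta_U. \tag{2}$$

The transfer operator
$$\mathcal L_z\phi(y)=\sum_{f(x)=y}|f'(x)|^{-z}\phi(x)$$
acts on the space BV of functions of bounded variation, modulo null sets. It satisfies $\int\mathcal L_z^n1=\int e^{(1-z)S_n}$. We use the following standard facts (Hofbauer and Keller, 1982; Liverani, Saussol and Vaienti, 1998; Baladi, 2000, Chapter 3; Hennion and Hervé, 2001).

**Theorem 2.1 (Spectral gap).** *Let $f$ be admissible.*

*(i) The pressure extends holomorphically to a complex neighbourhood of $[0,1]$. Uniformly on this neighbourhood,*
$$\mathcal L_z^n=e^{nP(z)}\big(\Pi_z+O(\theta^n)\big)$$
*in operator norm, where $\theta<1$ and $\Pi_z$ is a bounded holomorphic family of rank-one projections. For $\beta\in[0,1]$, the function $\Pi_\beta1$ is positive and bounded away from zero. Moreover, $\Pi_1\phi=(\int\phi)\,d\mu/dy$.*

*(ii) Either $P''>0$ on $[0,1]$, or $S_n=n\log\rho+O(1)$ uniformly. In the second case $P$ is affine and $\sigma=0$.*

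The theory applies on all of $[0,1]$ for the following reason. The essential spectral radius of $\mathcal L_\beta$ is at most $\lambda^{-\beta}$, while its spectral radius is at least $\lambda^{1-\beta}$. By condition 3, the iterates of any nonzero $\phi\ge0$ are eventually bounded away from zero, so the leading eigenvalue is simple and alone on its circle. Part (ii) is the fact that the asymptotic variance $P''(\beta)$ vanishes only if $\log|f'|$ is a constant plus a BV coboundary.

## 3 Slopes and Oscillations

### 3.1 Counting branches of bounded cost

For real $n\ge0$ put $d_n=1+\beta\sigma\sqrt n$. Let $M_n(v)$ be the number of branches of order $n$ that contain a point with $G_n\le v$.

**Lemma 3.1.** *For all real $v$ and all integers $n\ge0$, $R\ge1$ and $r$,*
$$\text{(a) } M_n(v)\le\frac{Ce^v}{d_n},\qquad
\text{(b) } \sum_{n\equiv r\ (\mathrm{mod}\ R)}M_n(v)\le Ce^v\Big(\frac1R+\frac1{d_{|v|}}\Big),\qquad
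\text{(c) } \sum_{U\in\mathcal P_n}\sup_Ue^{-G_n}\le C.$$
*In particular, taking $\beta=0$ gives $|\mathcal P_n|\le C\rho^n$.*

*Proof.* We first count preimages. Fix a small $\kappa\le1/2$. For real $b,\xi$ with $|b|,|\xi|\le\kappa$, Theorem 2.1 and Taylor's formula for $P$ at $\beta$ give
$$\Big|\sum_{f^n(x)=y}e^{-(1+b+i\xi)G_n(x)}\Big|\le C\exp\big(-nbh_\beta+n\beta^2\sigma^2(Cb^2-c\xi^2)\big).$$
The function $H(x)=C\sin^2(\kappa x/2)/x^2$ is nonnegative and is at least $1$ on $[-1,1]$. Its Fourier transform is bounded and supported in $[-\kappa,\kappa]$. By Fourier inversion, the number of preimages of $y$ with $|G_n-v|\le1$ is at most
$$Ce^{(1+b)v}\sum_{f^n(x)=y}e^{-(1+b)G_n(x)}H(G_n(x)-v)\le\frac{Ce^v}{d_n}\,e^{b(v-nh_\beta)+Cb^2d_n^2}.$$
Choose $b=\pm\kappa/d_n$, with sign opposite to that of $v-nh_\beta$, and put
$$\omega_n(x)=d_n^{-1}e^{-\kappa|x|/d_n}.$$
Since $\omega_n(x+x')\le e^{|x'|/2}\omega_n(x)$, summing over $v,v-1,\dots$ gives
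$$m_n(v):=\operatorname*{ess\,sup}_y\#\{x\in f^{-n}(y):G_n(x)\le v\}\le Ce^v\omega_n(v-nh_\beta). \tag{3}$$

Now let $U\in\mathcal P_n$ have left endpoint $x\ne0$. Let $j<n$ be the largest order for which the branch $U_j\supset U$ contains $x$. Then $f^j(x)$ is a break point in the open interval $f^j(U_j)$. This break point and $U_j$ determine $U$. If $U$ is counted by $M_n(v)$, then (1) gives $G_j\le v+C-(n-j)\log\lambda$ on $U_j$. Apply (3) at points $y$ near each break point, and absorb the leftmost branch in the term $j=0$. This yields
$$M_n(v)\le C\sum_{j=0}^nm_j\big(v+C-(n-j)\log\lambda\big)\le Ce^v\sum_{j=0}^n\lambda^{(j-n)/2}\omega_j(v-jh_\beta). \tag{4}$$

Part (a) follows because $d_n\le d_j(1+\sigma\sqrt{n-j})$. The same assignment of endpoints bounds the sum in (c) by
$$C\sum_{j\le n}\lambda^{j-n}\|e^{-jP(\beta)}\mathcal L_\beta^j1\|_\infty\le C.$$

For (b), by (4) it suffices to sum $\omega_j(v-jh_\beta)$ over one residue class. The terms with $v/2\le jh_\beta\le2v$ have $d_j\asymp d_{|v|}$, and they form geometric series with total at most $Cd_{|v|}^{-1}(1+d_{|v|}/R)$. Every other term is at most $Ce^{-c\sqrt{|v|+j}}$, and those terms total at most $C/d_{|v|}$. ∎

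We next estimate the measure of the set where $f^n$ is steep. Put
$$F_n(s)=|\{S_n>s\}|,\qquad q_n(s)=\frac{e^{nP(\beta)-(1-\beta)s}}{\sqrt{n+1}}.$$

**Lemma 3.2.** *Assume $\sigma>0$.*

*(a) For all $s$, $F_n(s)-F_n(s+1)\le Cq_n(s)$. Hence $F_n(s)\le Cq_n(s)/(1-\beta)$ if $\beta<1$.*

*For every $A$ there are also $K,c>0$ such that, for large $n$ and $|s-n\chi_\beta|\le A\sqrt n$:*

*(b) $F_n(s)-F_n(s+K)\ge cq_n(s)$;*

*(c) at least $ce^{\beta s+nP(\beta)}/d_n$ branches $U\in\mathcal P_n$ meet $\{S_n\le s\}$ and have $|f^n(U)|\ge c$.*

*Proof.* Consider the probability density proportional to $e^{(1-\beta)S_n}$. Its normalizing constant is $\asymp e^{nP(\beta)}$. By Theorem 2.1 and Cauchy's estimate, the characteristic function of $S_n$ under this density is
$$e^{n(P(\beta-i\xi)-P(\beta))}(1+O(|\xi|)),\qquad|\xi|\le\kappa.$$
Esseen's smoothing inequality therefore gives, uniformly in $\beta$ and $s$,
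$$\Pr\nolimits_\beta(S_n\le s)=\Phi\Big(\frac{s-n\chi_\beta}{\sqrt{nP''(\beta)}}\Big)+O(n^{-1/2}). \tag{5}$$
Every unit interval thus has probability $O(n^{-1/2})$. In the stated range, $(s,s+K]$ has probability at least $n^{-1/2}$ if $K$ is large. Returning to Lebesgue measure gives (a) and (b).

For (c), put $v=\beta s+nP(\beta)$ and apply (b) with $A+1$ in place of $A$. The lengths $|f^n(U)|$, over the branches meeting $\{S_n\le s\}$, sum to at least
$$\int_{\{S_n\le s\}}e^{S_n}\ge\frac{ce^v}{\sqrt n}\sum_{1\le j\le\sqrt n/K}e^{-\beta jK}\ge\frac{ce^v}{d_n}.$$
There are at most $Ce^v/d_n$ such branches by Lemma 3.1(a), and each image has length at most $1$. This proves (c). ∎

### 3.2 From steep branches to $L^1$ error

Mixing shows that, on a branch of order well below $t$, a monotone function does almost no better than a constant. Put $\vartheta=\sqrt\theta$.

**Lemma 3.3.** *Let $U\in\mathcal P_n$ with $n\le t$, and let $g$ be monotone on $U$. Then*
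$$\int_U|f^t-g|\ge D|U|-C\vartheta^{t-n}\delta_U,\qquad\int_U|f^t-b_*|\le D|U|+C\vartheta^{t-n}\delta_U.$$

*Proof.* For an interval $J\subset U$, the distortion bound gives $\|\mathcal L_1^n\mathbf 1_J\|_{BV}\le C\delta_U$. By Theorem 2.1, uniformly in $b\in[0,1]$,
$$\int_J|f^t-b|=|J|\int|y-b|\,d\mu(y)+O(\theta^{t-n}\delta_U).$$
Taking $J=U$ and $b=b_*$ gives the second inequality.

For the first, clip $g$ to $[0,1]$, which cannot increase its error. Split $U$ into at most $k$ intervals on each of which $g$ is within $1/k$ of a constant. The error is then at least $D|U|-|U|/k-Ck\theta^{t-n}\delta_U$. Take $k=\lceil\vartheta^{n-t}\rceil$ and use (2). ∎

**Lemma 3.4.** *Assume $\sigma>0$ and $s\ge\Delta$. If $g$ has at most $N$ monotone pieces, then*
$$\|f^t-g\|_1\ge DF_t(s)-Cq_t(s)-CNe^{-s}. \tag{6}$$
*Furthermore,*
$$\int_{\{S_t>s\}}|f^t-b_*|\le DF_t(s)+Cq_t(s). \tag{7}$$

*Proof.* If $\beta\le1/2$, both claims follow from $F_t(s)\le Cq_t(s)$. Assume $\beta>1/2$.

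Follow the nested branches containing a point. Stop at the first order $j\le t$, if there is one, at which the branch $U$ has $\inf_US_j>s-\Delta$. The stopped branches are disjoint, and their union $E$ satisfies
$$\{S_t>s\}\subset E\subset\{S_t>s-2\Delta\}.$$
By Lemma 3.2(a), $F_t(s)\le|E|\le F_t(s)+Cq_t(s)$.

A stopped branch of order $j$ has $\delta_U\le Ce^{-s}$ and $S_j\le s+\log L$. By Lemma 3.1(a) and $P(\beta)\ge0$, there are at most $Ce^{\beta s+tP(\beta)}/\sqrt{j+1}$ of them. The error terms of Lemma 3.3 therefore total at most
$$Ce^{tP(\beta)-(1-\beta)s}\sum_{j\le t}\frac{\vartheta^{t-j}}{\sqrt{j+1}}\le Cq_t(s).$$
Summing that lemma over the stopped branches gives (7). It also gives (6), once we discard the at most $N$ stopped branches on which $g$ is not monotone. ∎

We now attach parameters to a given $\varepsilon\in[0,\varepsilon_0]$. If $\sigma=0$, put $V=\rho^t$. If $\sigma>0$, put
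$$s_\varepsilon=\inf\{s:F_t(s)\le\varepsilon/D\},\qquad s=\min(s_\varepsilon,t\chi_0).$$
Choose $\beta\in[0,1]$ with $s=t\chi_\beta$ if $s\ge t\chi_1$, and $\beta=1$ otherwise. Set
$$v=\beta s+tP(\beta),\qquad q=q_t(s),\qquad V=e^v/d_t. \tag{8}$$
By (5) at $\beta=1$, there is $A=A(f,\varepsilon_0)$ with $|s-t\chi_\beta|\le(A-1)\sqrt t$ for large $t$. Lemma 3.2 thus applies with this $A$, even after bounded shifts of $s$ and $t$. We also have $\varepsilon<DF_t(s-1)$ and $q\ge e^{-Ct}$.

**Theorem 3.5 (Lower bound).** *For large $t$, uniformly in $\varepsilon\in[0,\varepsilon_0]$, we have $N_t(\varepsilon/D)\asymp V$. Every function $g$ with at most $cV$ monotone pieces satisfies $\|f^t-g\|_1\ge\varepsilon+e^{-Ct}$.*

*Proof.* Let $N$ be the number of monotone pieces of $g$.

If $\sigma=0$, there are at most $C\rho^n$ branches of order $n$, each with $\delta_U\le C\rho^{-n}$. Hence $N_t(\varepsilon/D)\asymp\rho^t$. Summing Lemma 3.3 over $\mathcal P_{t-m}$ gives
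$$\|f^t-g\|_1\ge D-C\vartheta^m-CN\rho^{m-t}.$$
This exceeds $(D+\varepsilon_0)/2$ if $m$ is a large constant and $N\le c\rho^t$.

Now let $\sigma>0$. The set $\{G_t\le v\}$ has measure at least $1-\varepsilon/D$; when $\beta=0$ it is the whole interval. Hence $N_t(\varepsilon/D)\le M_t(v)\le CV$. We prove both lower bounds in two cases. The constant $\eta\le1/2$ is fixed in the first case.

*Case 1: $1-\beta\le\eta$.* Here $V\asymp qe^s$. Let $s'=s-1-JK$, where $K$ comes from Lemma 3.2 and $J$ is a large integer. Part (b) of that lemma gives
$$F_t(s')\ge\varepsilon/D+cJq.$$
Given $J$, choose $\eta$ so small that $q_t(s')\le2q$. Then (6) gives
$$\|f^t-g\|_1\ge\epsilon+(cDJ-2C)q-CNe^{-s'},$$
with $c,C$ independent of $J$. Fix $J$ with $cDJ-2C\ge2$. The error is then at least $\varepsilon+q$ whenever $N$ is at most a small multiple of $V$.

A branch of order $t$ meets $\{S_t>s'\}$ in measure at most $e^{-s'}$. Covering all but $\varepsilon/D$ of this set therefore takes at least $cJqe^{s'}\asymp V$ branches.

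*Case 2: $1-\beta>\eta$.* Lemma 3.2(a) gives $\varepsilon\le C_1q$. Apply Lemma 3.2(c) at order $n=t-m$ and level $s-K'$. It supplies
$$Z\ge ce^{\beta(s-K')+nP(\beta)}/d_n$$
branches, each with $|U|\ge c\delta_U\ge ce^{K'-s}$.

First fix $m$ so large that Lemma 3.3 gives error at least $D|U|/2$ on any of these branches on which $g$ is monotone. Any half of the branches have total length at least $ce^{\eta K'}q$, with $c$ independent of $K'$. Next fix $K'$ so that this length exceeds $2(C_1+1)q/D$. Now $Z\ge cV$.

If $N\le Z/2$, then $g$ is monotone on at least half of the branches, and its error is at least $\varepsilon+q$. Similarly, at most $Z/2$ branches of order $t$ miss at least half of them, and so leave more than $\varepsilon/D$ uncovered. ∎

*Proof of Theorem 1.2(a).* A network with error at most $\varepsilon$ has $(2u)^l\ge cN_t(\varepsilon/D)$, where we may assume $c\le1$. Hence $u\ge\frac c2N_t(\varepsilon/D)^{1/l}$. ∎

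*Proof of Theorem 1.3.* It remains to evaluate $V$ when $\sigma>0$. We use $h_\beta'=-\beta P''(\beta)$ and $a_\beta'=-(1-\beta)P''(\beta)$.

Let $\varepsilon=D(1-\Phi(z))$. Then (5) gives $s=h_1t+z\sigma\sqrt t+O(1)$. Thus $1-\beta=O(t^{-1/2})$ and $v=s-ta_\beta=s+O(1)$. Hence $V\asymp e^s/\sqrt t$.

Let $\varepsilon=e^{-a_\gamma t}$ with $\gamma\in[0,1)$ fixed. Lemma 3.2 with parameter $\gamma$ gives
$$F_t(t\chi_\gamma+x)\asymp t^{-1/2}e^{-a_\gamma t-(1-\gamma)x}\qquad(|x|\le\sqrt t).$$
It follows that
$$s=t\chi_\gamma-\frac{\log t}{2(1-\gamma)}+O(1),\qquad \beta=\gamma+O\Big(\frac{\log t}t\Big).$$
The function $b\mapsto bs+tP(b)$ is stationary at $\beta$, so $v=\gamma s+tP(\gamma)+o(1)$. This gives $V\asymp t^{-1/(2-2\gamma)}e^{h_\gamma t}$ for $\gamma>0$, and $V\asymp\rho^t$ for $\gamma=0$. Smaller errors are covered by monotonicity and $|\mathcal P_t|\le C\rho^t$. ∎

### 3.3 Smooth activation units

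Theorem 3.5 involves only monotone pieces and has an error margin, so it also applies to units that are not semi-algebraic.

Call a Lipschitz activation *regular* if there is $c_0$ such that, for every $K\ge2$, it lies within $e^{-K}$ on $\mathbb R$ of a piecewise polynomial whose degree and number of pieces are at most $K^{c_0}$. Sigmoid, tanh, softplus, SiLU and GELU are regular. Each is within $e^{-K}$ of an affine function on either side of $[-CK,CK]$. Each is also holomorphic, with at most linear growth, on the strip $|\operatorname{Im}z|\le1$, so Taylor polynomials of degree $O(K)$ suffice on unit intervals.

**Corollary 3.6.** *In the setting of Theorem 1.2, suppose that a network with a fixed regular activation, depth $l$, width $u$ and parameters bounded by $B\ge1$ has error at most $\varepsilon$. Then*
$$u\,\big(t+l\log(2uB)\big)^C\ge c\,N_t(\varepsilon/D)^{1/l},$$
*where the constants may also depend on the activation.*

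*Proof.* Let $K=\lceil C_2(t+l\log(2uB))\rceil$ with $C_2$ large. Perturbing the output of every unit by at most $2e^{-K}$ changes the network by at most $(CuB)^le^{-K}$. This is below the margin in Theorem 3.5. All perturbed outputs are bounded by $e^K$.

Suppose that the perturbed outputs of one layer are polynomials of degree at most $3K$ on each interval of a partition. Replace the next activations by their piecewise polynomial approximations. After cutting each interval into at most $1+3uK^{c_0+1}$ parts, the new outputs are polynomials of degree at most $n=\lceil3K^{c_0+1}\rceil$.

On such a part $J$, Markov's inequality bounds their $j$-th derivatives by $(2n^2/|J|)^je^K$. Cut $J$ into $2n^2$ equal intervals and take Taylor polynomials of degree $3K$ at the midpoints. The added error is at most $2^{-3K}e^K\le e^{-K}$.

By induction on the layers, the perturbed network has at most $(uK^C)^l$ monotone pieces. Apply Theorem 3.5. ∎

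## 4 Matching networks

The upper bounds follow from one proposition, which we prove in Sections 4.1–4.3.

**Proposition 4.1.** *Assume $\sigma>0$ and fix $A$. Let $t$ be large, $|s-t\chi_\beta|\le A\sqrt t$ and $v=\beta s+tP(\beta)$. If $f$ is piecewise affine, then for every $l$ some ReLU network of depth $l$ and width at most $C(e^v/d_t)^{1/l}$ has error at most*
$$DF_t(s)+Cq_t(s).$$
*For general admissible $f$ and fixed $l$, the same holds for $\beta\in[\beta_l,1]$, where $\beta_l<1$ and the constants depend on $l$.*

*Proof of Theorem 1.2(b) and (c).* Let $f$ be piecewise affine. Then $f^n$ has at most $C\rho^n$ pieces and is computed by one hidden layer of that width. Composing $l$ such layers with $n\le\lceil t/l\rceil$ gives $W_l(t,0)\le C\rho^{t/l}$. This proves (b) when $\sigma=0$, and also when $\beta=0$ in (8).

In the remaining cases of (b), $s=s_\varepsilon$, so $DF_t(s)\le\varepsilon$. Apply the proposition at level $s+JK$. By Lemma 3.2(b), the error is at most
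$$\varepsilon-(cDJ-C)\,q_t(s+JK).$$
This is at most $\varepsilon$ for a large constant $J$. The width is at most $Ce^{JK}V^{1/l}$, and Theorem 3.5 completes (b).

For (c), choose $0<\gamma_l<a_{\beta_l}$. Lemma 3.2(a) gives $F_t(t\chi_{\beta_l})\le\varepsilon/D$ for large $t$. Thus $s=s_\varepsilon$ and $\beta\ge\beta_l$, and the same argument applies. ∎

### 4.1 Sharing units between states

A *configuration* is a pair $(i,\mathbf z)$, where $i$ belongs to a finite set of states and $\mathbf z\in\mathbb R^\nu$ has first coordinate $1$. We encode it as $\mathbf e_i\otimes\mathbf z$.

A *rule* from state $i$ to state $i'$ consists of a linear map $T$ and two linear forms $\varphi,\varphi'$, called its *tests*. On a configuration in state $i$ it contributes
$$\big(\mathbf 1[\varphi(\mathbf z)>0]-\mathbf 1[\varphi'(\mathbf z)>0]\big)\;\mathbf e_{i'}\otimes T\mathbf z.$$
In other states it contributes nothing. The rule *fires* when the scalar factor is $1$. In particular, a rule can check whether a linear form lies in a given interval.

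**Lemma 4.2.** *Suppose that at most $n_{i'}$ rules lead to $i'$ from any single state. There is a hidden layer of $4\nu\sum_{i'}n_{i'}$ units with a linear readout, depending on a parameter $\Gamma$, with the following property. At each configuration where no test of its state vanishes, the readout equals the sum of the contributions for all large $\Gamma$.*

*Proof.* Reserve $n_{i'}$ slots for the target $i'$. For each source state, put its rules with this target in distinct slots, and fill unused slots with $T=0$. Within a slot, the two tests and the vector $T\mathbf z$ of the current state are linear functions of $\mathbf e_i\otimes\mathbf z$. The gate
$$\operatorname{ReLU}(\Gamma\varphi+b)-\operatorname{ReLU}(\Gamma\varphi) \tag{9}$$
equals $b\,\mathbf 1[\varphi>0]$ whenever $\Gamma|\varphi|\ge|b|$. Use two such gates for each slot and each coordinate $b$ of $T\mathbf z$. ∎

A readout is absorbed into the next layer and adds no depth. The gate (9) has absolute value at most $|b|$, so networks made of these layers are bounded uniformly in $\Gamma$. By dominated convergence we may compute their errors in the limit $\Gamma\to\infty$, and then fix $\Gamma$ at an extra error of at most $q_t(s)$.

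### 4.2 Piecewise affine maps

Put
$$R=\lceil d_{t/l}\rceil,\qquad w=\max\Big\{1,\frac{v-\log R}{l}\Big\}.$$
We have $v=th_\beta+O(\sqrt t)$ and $R\ge d_t/\sqrt l$. Hence, uniformly in $l$,
$$lw+\log R\ge v,\qquad e^w\le C(e^v/d_t)^{1/l},\qquad R\le Cd_w.$$
It is thus enough to achieve width $O(e^w)$. Lemma 3.1(b) gives
$$\sum_{n\equiv r\ (\mathrm{mod}\ R)}M_n(w')\le Ce^{w'}/R\qquad\text{for }w'\ge w/2. \tag{10}$$

Let $\tau(y)$ be the first order $n$ at which the branch $U$ containing $y$ has $\inf_UG_n>w$. These stopped branches form a finite partition $\mathcal T$ of $[0,1]$, and $w<G_\tau\le w+C$ on each. For an input $x$, define
$$n_0=0,\qquad y_j=f^{n_j}(x),\qquad n_{j+1}=n_j+\tau(y_j).$$
So far $f$ may be any admissible map.

Now let $f$ be piecewise affine. After $j$ layers, $0\le j<l$, the configuration will be
$$\big(n_j\bmod R,\ (1,y_j,n_j)\big).$$
For $j=0$ its encoding is affine in $x$.

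*Advancing rules.* For each residue $r$ and each $U\in\mathcal T$, take a rule from $r$ to $r+\tau(U)$. It fires when $y_j\in U$ and performs the affine update to $(1,y_{j+1},n_{j+1})$. By (10), at most $Ce^w/R$ rules join two given residues. There are $R$ targets, so Lemma 4.2 uses $O(e^w)$ units.

*Finishing rules.* Layer $j+1$ also has rules leading to a separate scalar output. They are indexed by times $0\le n<t$ and branches $U\in\mathcal P_{t-n}$. The rule for $(n,U)$ leaves the state $n\bmod R$ and contributes $f^{t-n}(y_j)-b_*$. It fires when
$$y_j+2n_j\in U+2n,$$
that is, when $n_j=n$ and $y_j\in U$.

In the layers before the last, we include this rule if $\tau\ge t-n$ on $U$, which implies $G_{t-n}\le w+C$. In the last layer, we include it if $G_{t-n}\le w+\log R$ on $U$. In both cases (10) shows that $O(e^w)$ finishing rules leave each residue. They share one target, so they need $O(e^w)$ units. Two more units per layer carry the running sum of these contributions, and the output adds $b_*$.

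*Correctness.* In a layer $j+1<l$, a finishing rule fires exactly when $n_j<t\le n_{j+1}$. In the last layer, one can fire only if $n_{l-1}<t$. Thus at most one finishing rule fires, and when one does, the output is $f^t(x)$.

If none fires, the output is $b_*$. In that case the first $l-1$ blocks end before time $t$, and the remaining steps cost more than $w+\log R$. Therefore $G_t(x)>lw+\log R\ge v$, which implies $S_t(x)>s$. Inequality (7) now proves Proposition 4.1 for piecewise affine maps. ∎

### 4.3 Maps with nonlinear branches

Fix $l$, on which constants may now depend. Keep $R,w,\mathcal T,n_j,y_j$ as above. For large $t$ we have $lw+\log R=v$ and $w\ge th_1/(2l)$.

The update of $y_j$ is no longer affine. We will instead store an approximation of the inverse branch that takes $y_j$ back to $x$. Its update is linear.

*Extending inverse branches.* Choose $n_*$ such that $|(f^n)'|\ge4$ for $n\ge n_*$. Extend each of the finitely many inverse branches of orders in $[n_*,2n_*)$ to a smooth map of $\mathbb R$ with $0<|\psi'|\le1/2$. These maps send $X=[-1,2]$ into itself.

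For each $k$, all their compositions $\Psi$ are uniformly bounded in $C^k(X)$. Indeed, differentiating the chain-rule sum for $\log|\Psi'|$ gives terms that decay geometrically, and induction on $k$ yields $|\Psi^{(k)}|\le C_k|\Psi'|$.

Let $m=\lfloor w/(2\log L)\rfloor$. For $Q\in\mathcal P_m$, fix a splitting of its itinerary into blocks of lengths in $[n_*,2n_*)$. This defines an extended inverse branch $\psi_Q$, with $|\psi_Q(X)|\le Ce^{-ct}$.

By (1), every $U\in\mathcal T$ has order $\tau\ge2m$. It is determined by its prefix in $\mathcal P_{\tau-m}$ and its *suffix* $Q\in\mathcal P_m$, the branch containing $f^{\tau-m}(U)$. Define $\psi_U$ by composing an extended inverse branch of the prefix with $\psi_Q$. If $y_{j-1}\in U_j\in\mathcal T$, put
$$\Psi_j=\psi_{U_1}\circ\dots\circ\psi_{U_j},\qquad\Psi_0=\mathrm{id}.$$
Then $\Psi_j$ is strictly monotone and $\Psi_j(y_j)=x$. Let $\iota_j=\pm1$ be its orientation and $Q_j$ the suffix of $U_j$.

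*A register of bounded dimension.* Let $k\ge2$ be a constant, to be chosen below. For a continuous function $\phi$ on $X$, put $I_Q\phi=\pi\circ\psi_Q$, where $\pi$ is the polynomial of degree less than $k$ that interpolates $\phi\circ\psi_Q^{-1}$ at $k$ equally spaced points of $\psi_Q(X)$. The operator $I_Q$ is linear, with norm at most $C_k$ for the supremum norm. The map $\Psi_j\circ\psi_{Q_j}^{-1}$ has bounded $k$-th derivative, so
$$\|\Psi_j-I_{Q_j}\Psi_j\|_\infty\le C_ke^{-ckt}.$$
Define $\widetilde\Psi_0=\mathrm{id}$ and $\widetilde\Psi_j=I_{Q_j}(\widetilde\Psi_{j-1}\circ\psi_{U_j})$. Induction on $j<l$ gives
$$\|\widetilde\Psi_j-\Psi_j\|_\infty\le\delta:=C_ke^{-ckt}, \tag{11}$$
with $c$ independent of $k$.

After $j$ layers, the state is $(n_j\bmod R,Q_j,\iota_j)$. The vector consists of $1,x,n_j$ and the $k$ coefficients of the polynomial representing $\widetilde\Psi_j$. The initial state uses a special symbol $Q_0$ with $\psi_{Q_0}=\mathrm{id}$.

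*Advancing rules.* For each state and each $U=(\alpha,\alpha')\in\mathcal T$, use the tests
$$\iota_j\big(x-\widetilde\Psi_j(\alpha)\big),\qquad\iota_j\big(x-\widetilde\Psi_j(\alpha')\big). \tag{12}$$
Given the state and $U$, both the tests and the update are linear in the stored vector. With $\Psi_j$ in place of $\widetilde\Psi_j$, the rule would fire exactly when $y_j\in U$.

If $U$ has suffix $Q$, its prefix contains a point of cost at most $w+C-\inf_QG_m$. This threshold is at least $w/2$. By (10), the number of rules from a given state to $(r',Q,\iota')$ is therefore at most
$$Ce^wR^{-1}\sup_Qe^{-G_m}.$$
By Lemma 3.1(c), the sum over all targets is $O(e^w)$.

*Finishing rules.* These now occur only in the last layer. For $0\le n<t$ and $U\in\mathcal P_{t-n}$, put
$$\zeta=w+\log R-\inf_UG_{t-n}.$$
If $\zeta\ge0$, cut $U$ into $\lceil e^{\zeta/2}\rceil$ intervals on each of which $f^{t-n}$ varies by at most $e^{-\zeta/2}$. For each such interval, take a rule from every state with residue $n\bmod R$. Its tests are those in (12) for this interval, each increased by $4(n_{l-1}-n)$, so it contributes nothing unless $n_{l-1}=n$. Its contribution is the value of $f^{t-n}-b_*$ at the midpoint of the interval. The output adds $b_*$.

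Put $w'=w+\log R$ and group the branches by $\lfloor\zeta\rfloor$. By Lemma 3.1(b), the number of finishing rules leaving a state is at most
$$C\sum_{i\ge0}e^{i/2}e^{w'-i}\Big(\frac1R+\frac1{d_{|w'-i|}}\Big)\le Ce^w.$$
Here we used $d_{w'}\le d_{|w'-i|}(1+\sigma\sqrt i)$. The whole network thus has width $O(ke^w)$.

*Incorrect tests.* By (11), every test has the intended sign unless $x$ is within $\delta$ of one of the possible points $\Psi_j(\alpha)$. There are at most $e^{Ct}$ such points.

On this exceptional set the output is also at most $e^{Ct}$ in absolute value. To see this, note that the values gated into the first coordinates, and into the output, involve only first coordinates, with coefficients at most $1$ in absolute value. By the bound on (9), each layer multiplies their $\ell^1$ norm by at most twice the number of slots.

In both bounds $C$ is independent of $k$ and $\Gamma$. We may therefore fix $k$ so large that the exceptional set contributes at most $q_t(s)$ to the error.

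*The remaining error.* Outside the exceptional set there are three cases. Whenever $n_{l-1}<t$, the value of $\zeta$ for the last branch satisfies
$$v-\zeta\le G_t(x)\le v-\zeta+C.$$

1. Suppose $n_{l-1}<t$ and $\zeta<0$. The output is $b_*$ and $S_t>s$. These points are covered by (7).

2. Suppose $n_{l-1}<t$ and $\zeta\ge0$. Take $\beta\ge3/4$. Then $S_t\le s+C$, and the pointwise error is at most $e^{-\beta(s-S_t)/2}$. By Lemma 3.2(a), its integral is at most
$$Cq_t(s)\sum_{i\ge-C}e^{(1-\beta)i-\beta i/2}\le Cq_t(s).$$

3. Suppose $n_{l-1}\ge t$. The error is at most $1$, and $G_t\le(l-1)w+C$, so $S_t\le s-w+C$. For $\beta$ close to $1$, this implies $S_t\le th_1(1-1/(4l))$. For small $b>0$, Theorem 2.1 gives
$$\int e^{-bS_t}\le Ce^{tP(1+b)}=Ce^{t(-bh_1+O(b^2))}.$$
By Markov's inequality, these points have measure at most $Ce^{-c_lt}$, with $c_l>0$ independent of $\beta$. On the other hand, $q_t(s)\ge e^{-a_\beta t-O(\sqrt t)}$, and $a_\beta\to0$ as $\beta\to1$. Their measure is therefore at most $q_t(s)$ for large $t$, if $\beta_l$ is close enough to $1$.

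This completes the proof of Proposition 4.1. ∎

### 4.4 Examples with the same periods and different trade-offs

Let $f_p(x)=\min\{x/p,(1-x)/(1-p)\}$ for $0<p<1$. Each of these maps has all periods and has $\rho=2$. The measure $\mu$ is Lebesgue measure, $D=1/4$, and
$$P(\beta)=\log\big(p^\beta+(1-p)^\beta\big).$$
The condition $L=\rho$ holds only for $p=1/2$.

For $p=1/3$ we have $e^{h_1}=3/2^{2/3}\approx1.89$ and $\sigma=\frac{\sqrt2}3\log2$. Our theorems give the following, uniformly in $l$.

- At error $1/8$, the least width is $\asymp\big((3/2^{2/3})^t/\sqrt t\big)^{1/l}$.
- At error $(1-\Phi(z))/4$, this width is multiplied by $e^{z\sigma\sqrt t/l}$.
- At error at most $(8/9)^{t/2}$, the least width is $\asymp2^{t/l}$. The argument of CNP forces this width only at errors of order $(2/3)^t$.

As $p\to0$, the entropy $h_1$ tends to $0$. So periods alone give no uniform exponential rate at constant $L^1$ error.

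For a nonlinear example, take $f(x)=1-|2x-1|+\gamma\sin2\pi x$ with $0<|\gamma|<1/(2\pi)$. This map is admissible and has $\rho=2$. Its slope at the fixed point $0$ differs from $2$, so $\sigma>0$ by Theorem 2.1(ii), and Theorem 1.2(c) applies.

## 5 Discussion

For admissible piecewise affine maps, the least width at depth $l$ is, up to a constant factor, the $l$-th root of the number of branches needed to cover all but an $\varepsilon/D$ fraction of the inputs. When $\sigma>0$, the total number of oscillations gives the right answer only at exponentially small error.

Two cases are not settled here. For nonlinear branches, our upper bound requires $\sigma>0$, fixed depth and $\varepsilon\ge e^{-\gamma_lt}$. Some restriction on $\varepsilon$ is necessary, since no ReLU network represents a curved branch exactly. We also do not treat maps with critical points, such as the logistic family, where the distortion estimates of Section 2 fail.

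## References

- R. R. Bahadur and R. Ranga Rao (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31.
- V. Baladi (2000). *Positive Transfer Operators and Decay of Correlations.* World Scientific.
- K. Bu, Y. Zhang and Q. Luo (2020). Depth-width trade-offs for neural networks via topological entropy. arXiv:2010.07587.
- V. Chatziafratis, S. G. Nagarajan and I. Panageas (2020). Better depth-width trade-offs for neural networks through the lens of dynamical systems. *ICML*; arXiv:2003.00777.
- V. Chatziafratis, S. G. Nagarajan, I. Panageas and X. Wang (2020). Depth-width trade-offs for ReLU networks via Sharkovsky's theorem. *ICLR*.
- I. Csiszár and G. Longo (1971). On the error exponent for source coding and for testing simple statistical alternatives. *Studia Sci. Math. Hungar.* 6.
- I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova (2022). Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.* 55.
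- H. Hennion and L. Hervé (2001). *Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness.* Lecture Notes in Math. 1766.
- F. Hofbauer and G. Keller (1982). Ergodic properties of invariant measures for piecewise monotonic transformations. *Math. Z.* 180.
- I. Kontoyiannis and S. Verdú (2014). Optimal lossless data compression: non-asymptotics and asymptotics. *IEEE Trans. Inform. Theory* 60.
- C. Liverani, B. Saussol and S. Vaienti (1998). Conformal measure and decay of correlation for covering weighted systems. *Ergodic Theory Dynam. Systems* 18.
- E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir (2021). The connection between approximation, depth separation and learnability in neural networks. arXiv:2102.00434.
- J. Rousseau-Egele (1983). Un théorème de la limite locale pour une classe de transformations dilatantes et monotones par morceaux. *Ann. Probab.* 11.
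- I. Safran (2026). Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
- C. Sanford and V. Chatziafratis (2022). Expressivity of neural networks via chaotic itineraries beyond Sharkovsky's theorem. *AISTATS*; arXiv:2110.10295.
- V. Strassen (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conf. Information Theory.*
- M. Telgarsky (2015). Representation benefits of deep feedforward networks. arXiv:1509.08101.
- M. Telgarsky (2016). Benefits of depth in neural networks. *COLT*; arXiv:1602.04485.
- B. P. Tunstall (1967). *Synthesis of Noiseless Compression Codes.* PhD thesis, Georgia Institute of Technology.
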